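# Uniform Prices with Peer Effects: Fundamentals vs. Expectations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which assignments of students to schools can be sustained when peers matter and everyone faces the same prices, in the model of Kolotilin and Wolitzky (2026). Suppose that ability complements both school quality and peers. Positive assortative segregation is then the only equilibrium if no two of its schools could exchange student bodies and keep them. With smooth preferences, and apart from a knife edge, it is the only segregated equilibrium exactly when a local version of this test is passed. If students also rank schools by a common index, the pairs that fail the test bound every equilibrium, and they determine exactly which matches survive iterated school-by-school reasoning. For an index that is additive in quality and a function of mean peer ability, a local test decides uniqueness among all equilibria, again up to a knife edge, whatever the sign of peer effects. Finally, for mean-measurable surplus with increasing differences and decreasing returns, we characterize when uniformly priced lotteries can attain efficiency in every market. They can whenever ability complements quality and peers.

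**Keywords:** matching, peer effects, segregation, uniform prices, multiple equilibria, lotteries. **JEL:** C78, D51, D62, D82.

## 1. Introduction

A school is valued for its teachers and for its students. A neighborhood is valued for its location and for its residents. In each case one attraction is fixed, while the other depends on who is expected to come. And in each case the price is usually the same for all comers.

Do the fixed attractions determine who goes where? Or can a worse school keep better students simply because it is expected to have them? If the outcome is too segregated, must the remedy involve charging different students different prices?

Kolotilin and Wolitzky (2026, henceforth KW) provide a setting for these questions. They define *uniform price equilibrium* (UPE) for a continuum of schools and students. They characterize when a UPE is given by *positive assortative segregation* (PAS), in which each school enrolls one type and better schools enroll abler students. They prove that PAS is the only UPE when ability complements school quality but does not interact with peers at all. This leaves open the case that drives theories of stratification, where abler students care more about their peers. Nor does it say which other assignments can arise.

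The current paper studies what uniform prices can sustain. We begin with preferences in which ability complements both quality and peers, with no restriction on how peers are aggregated. Take two schools under PAS and exchange their student bodies. Call the pair *reversible* if some tuition difference keeps both groups in their new places. Theorem 1 shows that PAS is the only UPE if no pair is reversible. A test involving two homogeneous schools thus excludes every other way of sorting or mixing the population.

For nearby schools and smooth preferences, the test compares two numbers: the peer complementarity times the local spread of abilities, and the quality complementarity times the local spread of qualities. Theorem 2 shows that PAS is the only segregated UPE if the first is everywhere smaller. If it is anywhere larger, there is a continuum of segregated UPE.

We obtain more when students rank schools by a common index of quality and peers. In every UPE, a student's actual school and her PAS school both lie between some reversible pair, unless they coincide (Theorem 3). Under complementarity, this bound is exactly what survives iterated school-by-school reasoning. For a strictly reversible pair, the bound is attained in equilibrium for some type distributions with the same PAS matching. When the index is additive in quality and a function of mean peer ability, the local test governs all equilibria, up to a knife edge, even if peer effects change sign (Corollary 1).

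Last, we let the seller post prices for lotteries over schools. Here we work in KW's baseline case of mean-measurable surplus with increasing differences and decreasing returns. Theorem 4 gives a necessary and sufficient condition for lotteries to attain efficiency under all type distributions. The condition holds whenever ability complements quality and peers. In that case the excess segregation identified by KW can be removed without personalized prices and without observing ability.

**Related Literature.** Self-fulfilling segregation goes back to Schelling (1971). Bénabou (1996) and Becker and Murphy (2000) study stratification under uniform prices with few types or locations. Brueckner, Thisse, and Zenou (1999) and Lee and Lin (2018) show that large differences in fixed amenities can anchor where the rich live, while small ones leave room for several equilibria. Our test is their comparison of two locations. The contribution is to show what this comparison implies with a continuum of types on both sides and arbitrary mixing. Brock and Durlauf (2001) and Bayer and Timmins (2005) obtain uniqueness when social interactions are weak, using idiosyncratic taste shocks, which are absent here. Our iterated reasoning is in the spirit of Milgrom and Roberts (1990) and Guesnerie (1992).

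Lotteries over club memberships appear in Cole and Prescott (1997). Board (2009) studies group design with private types, and Sarkisian and Yamashita (2024) study stochastic school assignment with peer effects. The coupling behind Theorem 4 uses the decomposition of a majorized function into interval averages, due to Kleiner, Moldovanu, and Strack (2021). Arieli, Babichenko, Smorodinsky, and Yamashita (2023) have related monotone signals in persuasion. We claim no novelty for that step.

Section 2 presents the model. Section 3 gives conditions for uniqueness. Section 4 treats index preferences, and Section 5 treats lotteries. Section 6 records what remains open. Proofs are in the Appendix.

## 2. Model

School qualities $x\in X=[\underline x,\overline x]$ and student abilities $y\in Y=[\underline y,\overline y]$ have distributions $F$ and $G$, with continuous, strictly positive densities $f$ and $g$. We call $(F,G)$ a *market*. Its *segregation map* is $S=G^{-1}\circ F$. "Increasing" means weakly increasing, and spaces of distributions carry the weak topology.

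A student body is a distribution $\eta\in\Delta(Y)$. An *assignment* is a distribution $\gamma$ over pairs $(x,\eta)$ whose $x$-marginal is $F$ and whose average student body is $G$. A *match* is a triple $(x,\eta,y)$ with $(x,\eta)\in\operatorname{supp}\gamma$ and $y\in\operatorname{supp}\eta$. An assignment is *segregated* if every student body is a point mass. Under PAS, school $x$ has student body $\delta_{S(x)}$.

Student $y$ is willing to pay $W(x,y,\eta)$ to attend $(x,\eta)$. We assume that $W$ and its derivative $W_y$ are continuous. The equilibrium notion is KW's.

**Definition 1.** An assignment $\gamma$ is a *UPE* if there are tuitions $p:\operatorname{supp}\gamma\to\mathbb R$ and utilities $q:Y\to\mathbb R$ such that $p(x,\eta)+q(y)\ge W(x,y,\eta)$ on $\operatorname{supp}\gamma\times Y$, with equality at every match.

Uniqueness will always refer to the assignment. Adding the equilibrium conditions for two matches $(x,\eta,y)$ and $(x',\eta',y')$ with $y<y'$ gives

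$$\int_y^{y'}\big[W_y(x',t,\eta')-W_y(x,t,\eta)\big]\,dt\ \ge\ 0. \tag{1}$$

**Definition 2.** Preferences satisfy *complementarity* if $W_y$ is strictly increasing in $x$ and increasing in $\eta$ with respect to first-order stochastic dominance.

## 3. Uniqueness

### 3.1. A Two-School Test

Take $a<c$. Give the worse school $a$ the abler students $S(c)$, and give the better school $c$ the students $S(a)$. Some tuition difference supports this arrangement if and only if

$$\int_{S(a)}^{S(c)}\big[W_y(a,t,\delta_{S(c)})-W_y(c,t,\delta_{S(a)})\big]\,dt\ \ge\ 0. \tag{2}$$

We call the pair $(a,c)$ *reversible* if (2) holds, and *strictly reversible* if it holds strictly. The condition depends on the market only through $S$.

**Theorem 1.** *Under complementarity, PAS is a UPE. If no pair is reversible, it is the only UPE.*

To see the logic, suppose that some student attends a better school than an abler student does. Among all such inversions, take one with the widest gap in quality. Because the gap is widest, capacity constraints force both students to lie between the types that these two schools would enroll under PAS. So the schools differ in quality by at least as much as the students' PAS schools do. If peers can overturn this gap, they can also overturn the smaller gap between the PAS schools.

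**Remark 1 (Relation to KW).** KW's Theorem 10(3) assumes that $W_y$ is strictly increasing in $x$ and does not depend on peers. The integrand in (2) is then negative for every $S$, so that result is a special case of Theorem 1.

### 3.2. Segregated Equilibria

Suppose now that $(x,y,z)\mapsto W(x,y,\delta_z)$ is twice continuously differentiable, and denote its derivatives by subscripts. Define

$$r(x,y)=\frac{W_{yz}(x,y,\delta_y)}{W_{xy}(x,y,\delta_y)}\cdot\frac{f(x)}{g(y)}.$$

Since $S'(x)=f(x)/g(S(x))$, pairs close to $x$ are strictly reversible if $r(x,S(x))>1$, and are not reversible if $r(x,S(x))<1$.

To *reverse* an interval $[a,c]$ is to match its schools with the students in $S([a,c])$ in negative assortative order, keeping PAS elsewhere.

**Theorem 2.** *Assume complementarity, the smoothness above, and $W_{xy}>0$.*

1. *If $r(x,S(x))<1$ for all $x$, then PAS is the only segregated UPE.*
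2. *If $r(x_0,S(x_0))>1$ for some $x_0$, then reversing any interval in a sufficiently small neighborhood of $x_0$ gives a UPE. Hence there is a continuum of segregated UPE.*

Part 1 restricts preferences only along the PAS matching, yet it excludes equilibria far from that matching. To understand why, plot school rank against student rank. The plot can jump up but cannot jump down. Incentives limit its rate of descent to $r$, while capacity requires its slope to be at least 1 in absolute value. So where $r<1$ it cannot descend at all. Any departure from PAS, however, must at some point cross the diagonal from above.

**Remark 2 (A Second Inefficiency).** Suppose that $W(x,y,\delta_y)$ is strictly supermodular in $(x,y)$. Then each equilibrium in part 2 yields less surplus than PAS. Uniform prices can therefore fail even when PAS is both efficient and an equilibrium.

## 4. Index Preferences

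We now assume that

$$W(x,y,\eta)=A(x,\eta)+\omega\big(y,b(x,\eta)\big),$$

where $A$, $b$, $\omega$, and $\omega_y$ are continuous and $\omega_y$ is strictly increasing in its second argument. We call $b(x,\eta)$ the school's *index*. This class contains KW's mean-measurable case. Complementarity now means that $b$ is strictly increasing in $x$ and increasing in $\eta$. We impose it only where stated.

**Lemma 1.** *With index preferences, an assignment is a UPE if and only if, for any two matches, $y<y'$ implies $b(x,\eta)\le b(x',\eta')$.*

### 4.1. Which Matches Can Occur?

Call an interval $[a,c]$, possibly a single point, *reversible* if

$$b(c,\eta)\le b(a,\eta')\quad\text{for some }\eta,\eta'\text{ supported on }S([a,c]).$$

Under complementarity this reads $b(c,\delta_{S(a)})\le b(a,\delta_{S(c)})$, which for $a<c$ is (2). Let

$$R=\bigcup_{[a,c]\text{ reversible}}[a,c]\times S([a,c]).$$

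This set contains the graph of $S$. It equals that graph exactly when no nondegenerate interval is reversible.

We compare $R$ with what students can deduce without assuming that expectations are correct. A *forecast* is a measurable map $x\mapsto\eta_x$. As in Lemma 1, prices sort students by the forecast index. Accordingly, an *outcome* of the forecast is a coupling of $F$ and $G$ under which $b(x,\eta_x)$ and $y$ are comonotone.

Let $R^0=X\times Y$. Given $R^k$, consider all forecasts with $\{x\}\times\operatorname{supp}\eta_x\subset R^k$ for every $x$. Let $R^{k+1}$ be the closure of the union of the supports of their outcomes. This reasoning proceeds school by school: forecasts are not required to average to $G$.

**Theorem 3.** *Assume index preferences.*

1. *In every UPE, every match $(x,\eta,y)$ satisfies $(x,y)\in R$.*
2. *Under complementarity, the sets $R^k$ decrease to $R$.*
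3. *Under complementarity, let $(a,c)$ be strictly reversible. Then some market with the same segregation map has a UPE in which every school in $[a,c]$ enrolls every type in $S([a,c])$.*

Under complementarity, the two-school test therefore has an exact meaning. In any given market, iterated reasoning singles out PAS if and only if no pair is reversible. Across all markets with segregation map $S$, PAS is the only UPE if no pair is reversible, and only if no pair is strictly reversible.

Part 3 also gives a converse to KW's uniqueness result within this class. If $b$ depends on $\eta$ at all, a sufficiently steep $S$ creates a strictly reversible pair. So PAS is the only UPE in every market if and only if the index ignores peers.

### 4.2. Additive Indices

When quality and peers enter the index separately, the local and global tests agree, and no sign restriction on peer effects is needed.

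**Corollary 1.** *Let $b(x,\eta)=\alpha(x)+\varphi(\mathbb E_\eta[y])$, where $\alpha$ and $\varphi$ are continuously differentiable and $\alpha'>0$.*

1. *If $|\varphi'(S(x))|\,S'(x)<\alpha'(x)$ for all $x$, then PAS is the only UPE.*
2. *If the opposite strict inequality holds at some $x$, then either PAS is not a UPE or there is a continuum of segregated UPE.*

For the index $x+\kappa\,\mathbb E_\eta[y]$ with $\kappa>0$, the condition is $\kappa f(x)<g(S(x))$. At every quantile, qualities must be more spread out than abilities scaled by $\kappa$. Equalizing schools, or spreading out abilities, thus moves the market toward multiplicity. Expectations first become decisive where similar schools are plentiful and similar students are scarce.

**Remark 3 (The Two Tests Differ).** Without additivity, the local test does not control mixed equilibria. Let $X=Y=[0,1]$, $S(x)=x$, and $W=y\,b(x,z)$, where $z=\mathbb E_\eta[y]$ and

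$$b(x,z)=x+\tfrac12z+\tfrac3{10}(z-x)^3.$$

Complementarity holds and $r(x,x)=1/2$, so PAS is the only segregated UPE whenever $F=G$. But $b(1,0)=0.7<0.8=b(0,1)$. By Theorem 3, some market with $F=G$ has a UPE in which every school enrolls every type.

## 5. Lotteries

We now specialize to the mean-measurable case,

$$W(x,y,\eta)=A(x,z)+y\,b(x,z),\qquad z=\mathbb E_\eta[y],$$

with $A$ and $b$ twice continuously differentiable. A school generates surplus $v(x,z)=A(x,z)+z\,b(x,z)$. As in KW, we assume $v_{zz}<0<v_{xz}$.

We use KW's Theorems 3 and 4. An assignment is efficient if and only if each school $x$ has mean ability $T(x)$. Here $T$ is continuous, and it is the unique increasing function with two properties:

- $\int_{\underline x}^x(T-S)\,dF\ge0$ for all $x$, with equality at $\overline x$.
- $v_z(x,T(x))$ is increasing, and is constant on each interval where the preceding inequality is strict.

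KW support $T$ with personalized prices. We instead let the seller offer nontransferable tickets, each of which is a lottery over schools. Every ticket is available to everyone at the same price.

**Definition 3.** A *lottery equilibrium* consists of an assignment $\gamma$, tickets $L_y\in\Delta(X\times\Delta(Y))$, and prices $\tau(y)$, such that:

1. $G(dy)\,L_y(dx,d\eta)=\gamma(dx,d\eta)\,\eta(dy)$.
2. For each $y$, the payoff $\int W(x,y,\eta)\,dL_{y'}-\tau(y')$ is maximized at $y'=y$.

**Theorem 4.** *In the mean-measurable case with $v_{zz}<0<v_{xz}$, the following hold.*

1. *If $b(x,T(x))$ is increasing, then there is an efficient lottery equilibrium.*
2. *Every market has an efficient lottery equilibrium if and only if*

$$b_x\ge0\quad\text{and}\quad b_x+\frac{v_{xz}}{-v_{zz}}\,b_z\ge0\qquad\text{on }X\times Y. \tag{3}$$

The tickets are built as follows. Cut the ranking of schools into districts, place students in districts by rank, and assign them at random within each district. Then randomize over the district boundaries. In the limit, such schemes produce any feasible increasing profile of school means. In each scheme, a higher rank yields a stochastically better school, so prices can induce students to select their own rank.

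Condition (3) holds under complementarity. It also has a reading in terms of the direction in which uniform prices err. Say that one assignment is *more segregated* than another if its distribution of school means is a (weak) mean-preserving spread of the other's.

**Corollary 2.** *Suppose in addition that $b_x>0$, and that either $b_z\ge0$ everywhere or $b_z<0$ everywhere. Then every market has an efficient lottery equilibrium if and only if every market has a UPE that is more segregated than the efficient assignment.*

For an example, let $F=G=U[0,1]$ and $W=y(x+\kappa z)-(\kappa+\sigma/2)z^2$, with $\kappa>0$ and $\sigma>1$. Then $v=xz-\sigma z^2/2$ and $T(x)=\frac12+(x-\frac12)/\sigma$. If $\kappa<1$, the only UPE is PAS, which is inefficient. If $\kappa>1$, even the complete reversal of PAS is a UPE.

Now let ticket $x$ admit its holder to school $x$ with probability $1/\sigma$, and to a uniformly drawn school otherwise. Let uniform prices clear the market for tickets. If the holders of ticket $x$ have mean ability $\tilde z$, its expected index is a positive affine function of $x+(\kappa/\sigma)\tilde z$. By Corollary 1, when $\kappa<\sigma$ the only equilibrium has student $y$ buy ticket $y$, and this yields $T$. For $1<\kappa<\sigma$, one lottery thus removes both the inefficiency and the multiplicity.

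## 6. Discussion

We close with three limits of the analysis.

**Uniqueness in a Single Market.** For non-additive preferences and fixed $(F,G)$, Theorems 1 and 2 give a sufficient and a necessary condition for uniqueness among all UPE. We do not have an exact criterion between them. We also leave unclassified the knife edge where the maximum of $r(x,S(x))$ equals 1.

**Beyond Index Preferences.** A reversible pair always yields a second equilibrium if types may be concentrated on that pair. With positive densities, we prove this converse to Theorem 1 only for index preferences and strictly reversible pairs.

**Unique Implementation.** Theorem 4 provides one efficient equilibrium. Outside the example, we do not show that the lotteries exclude others.

## References

Arieli, I., Y. Babichenko, R. Smorodinsky, and T. Yamashita (2023): "Optimal Persuasion via Bi-Pooling," *Theoretical Economics*, 18.

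Bayer, P., and C. Timmins (2005): "On the Equilibrium Properties of Locational Sorting Models," *Journal of Urban Economics*, 57.

Becker, G., and K. Murphy (2000): *Social Economics*. Harvard University Press.

Bénabou, R. (1996): "Equity and Efficiency in Human Capital Investment: The Local Connection," *Review of Economic Studies*, 63.

Board, S. (2009): "Monopolistic Group Design with Peer Effects," *Theoretical Economics*, 4.

Brock, W., and S. Durlauf (2001): "Discrete Choice with Social Interactions," *Review of Economic Studies*, 68.

Brueckner, J., J.-F. Thisse, and Y. Zenou (1999): "Why Is Central Paris Rich and Downtown Detroit Poor? An Amenity-Based Theory," *European Economic Review*, 43.

Cole, H., and E. Prescott (1997): "Valuation Equilibrium with Clubs," *Journal of Economic Theory*, 74.

Guesnerie, R. (1992): "An Exploration of the Eductive Justifications of the Rational-Expectations Hypothesis," *American Economic Review*, 82.

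Kleiner, A., B. Moldovanu, and P. Strack (2021): "Extreme Points and Majorization: Economic Applications," *Econometrica*, 89.

Kolotilin, A., and A. Wolitzky (2026): "Competitive Many-to-One Matching: Sorting vs. Equality," arXiv:2605.30879.

Lee, S., and J. Lin (2018): "Natural Amenities, Neighbourhood Dynamics, and Persistence in the Spatial Distribution of Income," *Review of Economic Studies*, 85.

Milgrom, P., and J. Roberts (1990): "Rationalizability, Learning, and Equilibrium in Games with Strategic Complementarities," *Econometrica*, 58.

Sarkisian, R., and T. Yamashita (2024): "Optimal Student Allocation with Peer Effects," *Review of Economic Design*, 28.

Schelling, T. (1971): "Dynamic Models of Segregation," *Journal of Mathematical Sociology*, 1.

## Appendix A: Proofs

### A.1. Uniqueness

**Lemma 2.** *Let $\xi:Y\to X$ be piecewise continuous and map $G$ to $F$. Suppose that*

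$$(t-y)\big[W_y(\xi(t),t,\delta_t)-W_y(\xi(y),t,\delta_y)\big]\ge0\quad\text{for all }t,y\in Y. \tag{4}$$

*Then the distribution of $(\xi(y),\delta_y)$ under $G$ is a UPE.*

*Proof.* Set $q(y)=\int_{\underline y}^yW_y(\xi(t),t,\delta_t)\,dt$ and $p(x,\delta_y)=W(x,y,\delta_y)-q(y)$. Integrating the bracket in (4) from $y$ to $y'$ gives $p(x,\delta_y)+q(y')\ge W(x,y',\delta_y)$ for $x=\xi(y)$. By continuity, this extends to the support of the assignment. ∎

*Proof of Theorem 1.* Complementarity gives (4) for $\xi=S^{-1}$, so PAS is a UPE.

Fix any UPE. An *inversion* is a pair of matches $(x,\eta,y)$ and $(x',\eta',y')$ with $y<y'$ and $x>x'$. If there is none, quality and ability are comonotone. Then $y=S(x)$ almost surely, and the assignment is PAS.

Otherwise, let $D>0$ be the supremum of $x-x'$ over inversions, and take inversions with $x_n-x_n'\to D$. We may take $y_n=\min\operatorname{supp}\eta_n$ and $y_n'=\max\operatorname{supp}\eta_n'$. Then (1) and complementarity imply

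$$\frac1{y_n'-y_n}\int_{y_n}^{y_n'}\big[W_y(x_n',t,\delta_{y_n'})-W_y(x_n,t,\delta_{y_n})\big]\,dt\ge0. \tag{5}$$

By the definition of $D$, every student below $y_n'$ attends a school of quality at most $x_n'+D$. Hence $G(y_n')\le F(x_n'+D)$. Symmetrically, $G(y_n)\ge F(x_n-D)$. Along a subsequence, $(x_n,x_n',y_n,y_n')$ converges to some $(x,x',y,y')$ with $x-x'=D$ and

$$S(x')\le y\le y'\le S(x).$$

If $y=y'$, then (5) gives $W_y(x',y,\delta_y)\ge W_y(x,y,\delta_y)$, which is impossible since $x'<x$. So $y<y'$. Put $a=S^{-1}(y)\ge x'$ and $c=S^{-1}(y')\le x$. In the limit of (5), replacing $x'$ by $a$ and $x$ by $c$ weakly raises the integrand. This gives (2), so $(a,c)$ is reversible. ∎

*Proof of Theorem 2. Part 1.* Fix a segregated UPE. Take $(x,\delta_y)$ and $(x',\delta_{y'})$ in its support, with $y<y'$ and $x>x'$. By (1), some $t\in[y,y']$ satisfies $W_y(x,t,\delta_y)\le W_y(x',t,\delta_{y'})$. Subtract $W_y(x',t,\delta_y)$ from both sides and apply the mean value theorem:

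$$(x-x')\,W_{xy}(\tilde x,t,\delta_y)\le(y'-y)\,W_{yz}(x',t,\delta_{\tilde z}) \tag{6}$$

for some $\tilde x\in[x',x]$ and $\tilde z\in[y,y']$.

Pass to ranks $u=G(y)$ and $s=F(x)$. The support becomes a compact set with a nonempty section over each $u\in[0,1]$. By (6), there is $K\ge0$ such that any two of its points with $u_1<u_2$ satisfy $s_1+Ku_1\le s_2+Ku_2$. Hence all but countably many sections are singletons.

Let $s(u)$ be the largest point of the section over $u$. Then $s(u)+Ku$ is increasing, so $s$ is differentiable almost everywhere. Also, $s$ preserves Lebesgue measure. Two facts hold at each interior point of differentiability.

- We have $|s'(u)|\ge1$. Indeed, $s$ maps $[u-\epsilon,u+\epsilon]$ into an interval of length $2\epsilon|s'(u)|+o(\epsilon)$, whose measure must be at least $2\epsilon$.
- If $s'(u)<0$, then $-s'(u)\le r\big(F^{-1}(s(u)),G^{-1}(u)\big)$. This follows by letting $y'\downarrow y$ in (6).

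By compactness, there is $\varepsilon>0$ such that $r<1$ whenever the two ranks differ by at most $\varepsilon$. The two facts give $s'(u)\ge1$ almost everywhere on $\{u:|s(u)-u|\le\varepsilon\}$.

Let $d(u)$ be $s(u)-u$ truncated to $[-\varepsilon,\varepsilon]$. Then $d(u)+(K+1)u$ is increasing. Moreover, $d'\ge0$ almost everywhere: it equals $s'-1$ where $|d|<\varepsilon$, and it vanishes where $|d|=\varepsilon$. An increasing function rises by at least the integral of its derivative. Applying this to $d(u)+(K+1)u$ shows that $d$ is increasing.

If $d(u_0)>0$ for some $u_0<1$, then $s(u)>u$ on $[u_0,1]$. Thus $\int_{u_0}^1s(u)\,du>\int_{u_0}^1u\,du$, which is impossible because $s$ is uniformly distributed. Symmetrically, $d(u_0)<0$ is impossible for $u_0>0$. So $s(u)=u$ on $(0,1)$, and the assignment is PAS.

*Part 2.* By continuity, there is an interval $N$, a neighborhood of $x_0$ in $X$, such that

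$$W_{yz}(x,t,\delta_y)\,f(x)>W_{xy}(x,t,\delta_y)\,g(y)\quad\text{for all }x\in N\text{ and }t,y\in S(N).$$

For $[a,c]\subset N$, define

$$\xi(y)=\begin{cases}F^{-1}\big(F(a)+F(c)-G(y)\big),&y\in S([a,c]),\\ S^{-1}(y),&\text{otherwise.}\end{cases} \tag{7}$$

On $S([a,c])$ we have $\xi'(y)=-g(y)/f(\xi(y))$. So, for fixed $t$ in that interval, $W_y(\xi(y),t,\delta_y)$ is increasing in $y$ there. This gives (4) when both $t$ and $y$ lie in $S([a,c])$. Otherwise, $\xi(t)$ and $\xi(y)$ are ordered like $t$ and $y$, and (4) follows from complementarity. Lemma 2 applies. ∎

### A.2. Index Preferences

*Proof of Lemma 1.* Necessity follows from (1). For sufficiency, let $\beta(t)$, for $t>\underline y$, be the supremum of the index over matches with ability at most $t$. Set $q(y)=\int_{\underline y}^y\omega_y(t,\beta(t))\,dt$.

At any match $(x,\eta,y)$, we have $\beta(t)\le b(x,\eta)$ for $t<y$ and $\beta(t)\ge b(x,\eta)$ for $t>y$. So $y$ maximizes $W(x,\cdot,\eta)-q$. Let $p(x,\eta)$ be the maximum. ∎

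*Proof of Theorem 3. Part 1.* Fix a UPE $\gamma$. For each index value $\lambda$ attained on $\operatorname{supp}\gamma$, define

$$\begin{aligned}M(\lambda)&=\max\{x:(x,\eta)\in\operatorname{supp}\gamma,\ b(x,\eta)\le\lambda\},\\ m(\lambda)&=\min\{x:(x,\eta)\in\operatorname{supp}\gamma,\ b(x,\eta)\ge\lambda\}.\end{aligned}$$

Both functions are increasing. Consider a match $(x,\eta,y)$ with index $\lambda$. By Lemma 1, all students below $y$ attend schools with index at most $\lambda$, and hence with quality at most $M(\lambda)$. So $G(y)\le F(M(\lambda))$. Together with the symmetric bound, this gives

$$m(\lambda)\le x\le M(\lambda)\quad\text{and}\quad S(m(\lambda))\le y\le S(M(\lambda)). \tag{8}$$

Now fix a match, with index $\lambda_0$. Consider all pairs $(c,\eta),(a,\eta')\in\operatorname{supp}\gamma$ such that

$$b(c,\eta)\le b(a,\eta'),\qquad a\le m(\lambda_0),\qquad c\ge M(\lambda_0).$$

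This set is compact. It is nonempty, as it contains the schools attaining $M(\lambda_0)$ and $m(\lambda_0)$. Choose a pair that maximizes $c-a$, and write $\lambda_c\le\lambda_a$ for its two indices.

Maximality gives $c=M(\lambda_a)$ and $a=m(\lambda_c)$. By monotonicity, $M(\lambda_c)\le c$ and $m(\lambda_a)\ge a$. By (8), both $\eta$ and $\eta'$ are then supported on $S([a,c])$, so $[a,c]$ is reversible. By (8) at $\lambda_0$, the original match lies in $[a,c]\times S([a,c])$.

*Part 2.* Label student $y$ by $t=S^{-1}(y)$, so that both sides have distribution $F$. Put $B(x,t)=b(x,\delta_{S(t)})$. We show by induction that

$$R^k=\{(x,t):\ell_k(x)\le t\le h_k(x)\},$$

where $\ell_k$ and $h_k$ are continuous and increasing, with $\ell_k(x)\le x\le h_k(x)$. Start from $\ell_0\equiv\underline x$ and $h_0\equiv\overline x$.

The functions $L_k(x)=B(x,\ell_k(x))$ and $H_k(x)=B(x,h_k(x))$ are continuous and strictly increasing, with $L_k\le H_k$. Define

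$$\ell_{k+1}(x)=\min\{a:H_k(a)\ge L_k(x)\},\qquad h_{k+1}(x)=\max\{c:L_k(c)\le H_k(x)\}.$$

These functions have the required properties, and

$$\ell_{k+1}(c)\le a\iff L_k(c)\le H_k(a)\iff c\le h_{k+1}(a). \tag{9}$$

Under any forecast allowed by $R^k$, the index of school $x$ lies in $[L_k(x),H_k(x)]$. All schools below $\ell_{k+1}(x)$ therefore have a strictly lower index, and all schools above $h_{k+1}(x)$ a strictly higher one. Comonotonicity gives $\ell_{k+1}(x)\le t\le h_{k+1}(x)$ almost surely in every outcome, and hence on $R^{k+1}$.

Conversely, take $\ell_{k+1}(x)\le t<x$ and $0<\varepsilon<x-t$. Forecast the single type $\ell_k(a)$ at each school $a\in[\underline x,t]\cup(x-\varepsilon,x]$, and the single type $h_k(a)$ at every other school. Each of these other schools has index $H_k(a)>H_k(t)\ge L_k(x)$. So the schools in $(x-\varepsilon,x]$ rank immediately after those in $[\underline x,t]$, and they enroll the students just above $t$. Letting $\varepsilon\downarrow0$ gives $(x,t)\in R^{k+1}$.

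The case $x<t\le h_{k+1}(x)$ is symmetric. Forecasting $\ell_k$ everywhere yields the diagonal. This completes the induction.

The sets $R^k$ decrease, because $R^1\subset R^0$ and each step preserves inclusion. Thus $\ell_k\uparrow\ell$ and $h_k\downarrow h$ for some increasing functions $\ell$ and $h$.

Let $[a,c]$ be reversible. If $\ell_k(c)\le a$ and $h_k(a)\ge c$, then

$$L_k(c)\le B(c,a)\le B(a,c)\le H_k(a).$$

By (9), the same two inequalities hold at step $k+1$. They hold at step 0, so $[a,c]^2\subset R^k$ for all $k$. Hence $R\subset\bigcap_kR^k$.

For the opposite inclusion, pass to the limit in (9). This gives $\ell(c)\le a\iff c\le h(a)$, and either statement implies $B(c,\ell(c))\le B(a,h(a))$. Given $x$, put $a=\ell(x)$ and $c=h(a)$. The equivalence gives $c\ge x$ and $\ell(c)\le a$. Monotonicity gives $\ell(c)\ge\ell(x)=a$. Hence $\ell(c)=a$ and $B(c,a)\le B(a,c)$.

So $[\ell(x),x]$ lies in a reversible interval. Symmetrically, so does $[x,h(x)]$. Therefore $\bigcap_kR^k\subset R$.

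*Part 3.* Choose $\lambda$ with $b(c,\delta_{S(a)})<\lambda<b(a,\delta_{S(c)})$. By continuity, there are $\eta^0$ and $\eta^1$, with continuous positive densities on $S([a,c])$, such that $b(c,\eta^0)<\lambda<b(a,\eta^1)$. Write $\eta^\theta=(1-\theta)\eta^0+\theta\eta^1$.

For each $x\in[a,c]$ we have $b(x,\eta^0)<\lambda<b(x,\eta^1)$. Let $\theta(x)\in(0,1)$ be the smallest solution of $b(x,\eta^{\theta})=\lambda$. It is decreasing in $x$, and hence measurable.

Let $F^\theta$ be the image of $\eta^\theta$ under $S^{-1}$. The affine map $\theta\mapsto\int\theta(x)\,F^\theta(dx)$ sends $[0,1]$ into itself, so it has a fixed point $\theta^*$. Thus

$$\int\eta^{\theta(x)}\,F^{\theta^*}(dx)=\eta^{\theta^*}.$$

Extend the density of $F^{\theta^*}$ continuously and positively to $X$, and normalize it to obtain $\hat F$. Then $(\hat F,\hat F\circ S^{-1})$ is a market with segregation map $S$.

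Give each school $x\in[a,c]$ the student body $\eta^{\theta(x)}$, and use PAS elsewhere. By the last display, this is an assignment. Its index is increasing and below $\lambda$ to the left of $[a,c]$, equal to $\lambda$ on it, and increasing and above $\lambda$ to the right. By Lemma 1, it is a UPE. ∎

*Proof of Corollary 1.* By Lemma 1, PAS is a UPE if and only if $\beta=\alpha+\varphi\circ S$ is increasing.

*Part 1.* The hypothesis makes $\beta$ increasing. For $a<c$ and $z,z'\in S([a,c])$, it also gives

$$|\varphi(z')-\varphi(z)|\le\int_a^c|\varphi'(S(x))|\,S'(x)\,dx<\alpha(c)-\alpha(a).$$

So no nondegenerate interval is reversible, and Theorem 3(1) applies.

*Part 2.* Suppose that PAS is a UPE, so that $\beta'\ge0$. The stated inequality must then take the form $\varphi'(S(x))S'(x)>\alpha'(x)$. Take any interval $[a,c]$ in a small neighborhood of $x$, and define $\xi$ by (7).

By continuity, $\alpha(\xi(y))+\varphi(y)$ is increasing on $S([a,c])$. It lies in $[\beta(a),\beta(c)]$, because $\alpha$ and $\varphi$ are increasing on the relevant intervals. By Lemma 1, reversing $[a,c]$ gives a UPE. ∎

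### A.3. Lotteries

We use the following observation twice. Suppose that an assignment has school means $T$ and that $\int_{\underline x}^x(T-S)\,dF=0$. Then the schools below $x$ have the least total ability possible for their mass. So they enroll exactly the students below $S(x)$.

*Proof of Theorem 4. Part 1.* Let $\mathcal C$ be the set of distributions $\pi$ of $(u,s)\in[0,1]^2$ with uniform marginals such that $u\mapsto\pi([0,u]\times[0,t])$ is concave for each $t$. Here $u$ is the student's rank and $s$ is the school's. The set $\mathcal C$ is convex and compact. Define

$$I_\pi(t)=\int G^{-1}(u)\mathbf 1\{s\le t\}\,d\pi,\qquad I(t)=\int_0^tT(F^{-1}(s))\,ds,\qquad J(t)=\int_0^tG^{-1}(u)\,du.$$

The function $J$ is strictly convex. The function $I$ is convex, lies above $J$, and agrees with $J$ at 0 and 1. We claim that $I=I_\pi$ for some $\pi\in\mathcal C$.

Fix $n$. The vector $(I(i/n))_{i=0}^n$ belongs to the polytope defined by $I_0=0$, $I_n=J(1)$, and

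$$I_i\ge J(i/n),\qquad I_{i-1}+I_{i+1}\ge2I_i,\qquad 0<i<n.$$

Strict convexity of $J$ prevents both constraints from binding at the same $i$. A vertex needs $n-1$ binding constraints, so exactly one binds at each $i$. Each vertex is therefore the linear interpolation of $J$ between some of the grid points.

Such an interpolation equals $I_\pi$ for the coupling that keeps $u$ and $s$ in the same interpolation interval and makes them independent within it. This coupling belongs to $\mathcal C$. Since $I_\pi$ is affine in $\pi$, some $\pi_n\in\mathcal C$ has $I_{\pi_n}=I$ on the grid. The functions $I_{\pi_n}$ are uniformly Lipschitz, so any limit point $\pi$ of $(\pi_n)$ proves the claim.

Return to types, and let $\eta_x$ be the conditional distribution of ability at school $x$ under $\pi$. Since $I_\pi=I$, its mean is $T(x)$ almost everywhere. On the remaining null set, put $\eta_x=\delta_{T(x)}$. This assignment is efficient.

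The concavity defining $\mathcal C$ gives a version of the conditional distribution of $x$ given $y$ that is stochastically increasing in $y$. Let $L_y$ be the induced distribution of $(x,\eta_x)$. Then $Q(y)=\int b(x,T(x))\,dL_y$ is increasing. Set

$$\tau(y)=\int W(x,y,\eta)\,dL_y-\int_{\underline y}^yQ(t)\,dt.$$

Student $y$ obtains $(y-y')Q(y')+\int_{\underline y}^{y'}Q(t)\,dt$ from ticket $y'$. This is maximized at $y'=y$.

*Part 2, if.* Put $k=v_{xz}/(-v_{zz})>0$. We show that (3) implies

$$x\le x',\quad z\le z',\quad v_z(x,z)\le v_z(x',z')\quad\Longrightarrow\quad b(x,z)\le b(x',z'). \tag{10}$$

Follow the level curve of $v_z$ from $(x,z)$; its slope is $k$. It cannot reach quality $x'$ at a height below $z'$, because $v_{zz}<0$. So it reaches height $z'$ at some $x''\le x'$. By (3), $b$ increases along this curve and then along the segment from $(x'',z')$ to $(x',z')$. This proves (10).

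In every market, $T$ and $v_z(x,T(x))$ are increasing. By (10), so is $b(x,T(x))$, and part 1 applies.

*Part 2, only if.* Suppose that (3) fails. Then there are an interior point $(x_0,z_0)$ and a slope $k_0\in(0,k(x_0,z_0))$ with $b_x+k_0b_z<0$ at that point. Moving in the direction $(1,k_0)$ violates (10), so (3) and (10) are in fact equivalent.

We construct a market with $F$ uniform. Let $E$ be the union of two short intervals at the ends of $X$, away from $x_0$. Choose a continuous $\chi:X\to(0,1]$ that equals 1 on $E$ and equals $k_0/k(x_0,z_0)$ at $x_0$. Let $T$ solve

$$T'(x)=\chi(x)\,k(x,T(x)),\qquad T(x_0)=z_0.$$

Taking $E$ short and $\int\chi$ small keeps $T$ in the interior of $Y$. Then $T'>0$, and $v_z(x,T(x))$ is increasing and is constant on each piece of $E$.

Next choose a twice continuously differentiable $\psi\ge0$ that vanishes outside $E$ and at both ends of $X$, with

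$$\psi'(\underline x)=T(\underline x)-\underline y,\qquad \psi'(\overline x)=T(\overline x)-\overline y,\qquad \psi''<T'.$$

To obtain one, make $\psi$ concave on a tiny interval next to each endpoint, so that its peak is arbitrarily low. Then let it return to zero within $E$ with arbitrarily small second derivative.

The function $S=T-\psi'$ maps $X$ onto $Y$ and has a continuous positive derivative. So $(F,F\circ S^{-1})$ is a market. In it, $\int_{\underline x}^x(T-S)\,dF$ is a positive multiple of $\psi(x)$. Hence $T$ is the efficient profile.

Near $x_0$ we have $\psi=0$. By the opening observation, in any efficient assignment almost every student $y$ near $z_0$ attends school $S^{-1}(y)$ for sure. Her expected index is $b(S^{-1}(y),y)$, which is strictly decreasing near $z_0$ because $S'(x_0)=k_0$. But adding the incentive constraints of any two types shows that the expected index is increasing in every lottery equilibrium. So no lottery equilibrium is efficient. ∎

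*Proof of Corollary 2.* If $b_z\ge0$, then (3) holds and PAS is a UPE in every market. Both statements are then true.

Suppose that $b_z<0$, and define $\hat v(x,z)=\int_{\underline y}^zb(x,t)\,dt$. Then $\hat v_{zz}<0<\hat v_{xz}$. We claim that the UPE are exactly the assignments that are efficient for $\hat v$. Let $\hat\gamma$ be such an assignment, with school means $\hat T$.

The index $b(x,\hat T(x))$ is increasing. Strictly between any two schools with different indices lies a point $x$ with $\int_{\underline x}^x(\hat T-S)\,dF=0$. By the opening observation and Lemma 1, $\hat\gamma$ is a UPE.

Conversely, let $\gamma$ be a UPE, with school means $z$. By concavity,

$$\mathbb E_\gamma\big[\hat v(x,\hat T(x))-\hat v(x,z)\big]\le\mathbb E_\gamma\big[b(x,z)\hat T(x)\big]-\mathbb E_\gamma\big[b(x,z)z\big].$$

Each term on the right is the expectation of $b(x,z)\,y$ under a coupling of $\gamma$ and $G$. In the first, $y$ is drawn from the students of school $x$ under $\hat\gamma$. In the second, $y$ is drawn from the school's own students, so index and ability are comonotone by Lemma 1. The comonotone coupling maximizes this expectation, so the right side is at most zero. Thus $\gamma$ is efficient for $\hat v$, which proves the claim.

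KW's Theorem 6(1) states that the efficient assignment for $\hat v$ is more segregated than that for $v$ in every market if and only if (10) holds with $\hat v_z$ in place of $b$. Here $\hat v_z=b$, and (10) is equivalent to (3). Theorem 4(2) completes the proof. ∎
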